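# The Critical Path Theorem and Its Converse for Plausibility Measures Obeying the Likelihood Principle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In 1997, Atsushi Kajii and Stephen Morris proved what is now called the *critical path theorem* [8]. Take $n$ Bayesian agents with a common prior, and fix $p<1/n$. Then an event with prior probability close to $1$ is, with prior probability close to $1$, common $p$-belief, however the agents' information is arranged. This is the counterpart of the agreement theorems of Aumann [1], Monderer and Samet [9], and Neeman [13]. Those theorems say what follows from common belief, and this one says when there is common belief to begin with. It limits the unravelling seen in Rubinstein's e-mail game [17], and it explains why risk-dominant equilibria survive small amounts of incomplete information.

Three lines of research bear on how much of the Bayesian model such results need:

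1. Agreement theorems have been extended to abstract decision functions [2, 4], sets of priors [21], and conditional probability spaces [20]. Pacuit and Yang [16] ask for the weakest assumptions on a belief model that yield the Monderer–Samet–Neeman theorem. They introduce common $d$-belief for Halpern's conditional plausibility measures [7] and give two sets of sufficient conditions. Both of their theorems assume that common $d$-belief holds at some state.

2. Aumann's theorem has converses. For Bayesian agents on a finite space, the absence of mutually profitable bets implies a common prior [6, 10, 18].

3. The critical path theorem has been extended within the Bayesian model. Oyama and Takahashi [14] generalize it to coordination games with two actions and prove a generic converse in terms of the potentials of [12, 19]. Morris, Oyama and Takahashi [11] determine the outcomes that information can induce in such games. Oyama and Tercieux [15] bound the impact of unlikely events when priors differ.

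This paper asks Pacuit and Yang's question about the critical path theorem and answers it with a necessary and sufficient condition. The agents receive signals about a parameter, and their plausibility values lie in an arbitrary bounded partial order. We assume no addition, multiplication, continuity or sure-thing principle. Our one addition to Halpern's basic axioms is the *likelihood principle*: signals with proportional likelihoods are treated alike. Under this assumption we prove the following.

- **The converse.** For agents who share a plausibility measure, the critical path inequality holds at threshold $d$ if and only if there are a prior $P$ and a number $p<1/n$ such that
$$P(E\mid A)>p\quad\text{implies}\quad Pl(E\mid A)\geq d.$$
Here $P$ is within constant factors of the measure used to state the inequality (Corollary 5.3). Thus a belief model has the property only by inheriting it from a Bayesian common prior. A version for agents with different plausibility measures also gives the best constant (Theorem 5.2).

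- **Existence of common belief.** For finitely many parameter values, a similar condition decides whether every nearly certain event is common $d$-belief at some state (Theorem 5.4).

- **Bayes' rule.** If the shared posteriors are probabilities or lower probabilities, the inequality at threshold $d$ forces all of them to lie within $1-nd$ of conditioning on one prior. This bound is sharp (Theorem 6.1).

- **Sets of priors.** For a shared set of full-support priors on a finite parameter space, the threshold $1/n$ becomes exactly $1/(1+(n-1)\kappa)$, where $\kappa$ is an explicit index of ambiguity (Theorem 6.3).

These results come from a theorem about monotone binary decision functions (Theorem 4.3). Its proof adapts the staggered signals of [8, 11, 14, 17] and the potential and duality arguments of [12, 14, 19]. Those arguments rely on the linearity of expected utility. The new step is that a nonlinear rule can be replaced by the convex cone it generates, because each term of a sum can be given its own signal.

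Section 2 recalls the critical path theorem, and Section 3 sets up the plausibility models. Section 4 treats decision functions. Section 5 contains the main theorems, and Section 6 computes thresholds. Section 7 closes with an application to games.

## 2 Background: The Critical Path Theorem

Throughout, $\mathcal A=\{1,\dots,n\}$ is the set of agents, $n\geq2$, and $\overline E$ is the complement of $E$.

**Definition 2.1 (Information Structure).** Let $\langle W,\mathcal F,Q\rangle$ be a probability space, and let $\mathcal F'$ be the set of events of positive probability. An **information structure** gives each agent $i$ a finite or countable partition $\Pi_i\subseteq\mathcal F'$ of $W$. It is **finite** if all the partitions are finite. We write $\Pi_i(w)$ for the cell containing $w$.

An **$i$-event** is a union of cells of $\Pi_i$. A **profile** is a tuple consisting of one $i$-event for each $i$. An event is **simple** if it is the intersection of a profile.

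**Definition 2.2 (Common $\mathbf p$-Belief).** Given thresholds $\mathbf p=(p_i)_{i\in\mathcal A}$ in $(0,1]$, let
$$B^{\mathbf p}(E)=\{w\mid Q(E\mid\Pi_i(w))\geq p_i\text{ for all }i\}.$$
An event $Z$ is **self-evident** if $Z\subseteq B^{\mathbf p}(Z)$. The event $CB^{\mathbf p}(E)$ is the union of the self-evident events contained in $B^{\mathbf p}(E)$.

**Theorem 2.3 (Critical Path Theorem [8]).** If $\sum_ip_i<1$, then for every information structure and every simple event $E$,
$$Q\big(\overline{CB^{\mathbf p}(E)}\big)\leq\frac{1-\min_ip_i}{1-\sum_ip_i}\;Q(\overline E).$$

Our proofs do not use this theorem. It reappears as a special case of Theorem 5.2.

## 3 Epistemic Plausibility Models with Signals

Theorem 2.3 quantifies over all ways of informing the agents. We therefore need a state space on which every signal can be represented.

**Definition 3.1 (Signal Space).** Let $\Theta$ be a measurable space of **parameters** with a probability measure $\lambda$. Let $W=\Theta\times[0,1)$, let $\mathcal F$ be the product $\sigma$-algebra, and let $Q$ be the product of $\lambda$ and Lebesgue measure. The **likelihood** of an event $X$ is the function
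$$\ell_X(\theta)=\operatorname{Leb}\{z\mid(\theta,z)\in X\}.$$
A **prior** is a probability measure on $W$ whose density with respect to $Q$ is positive and depends only on $\theta$.

The second coordinate is a randomizing device that generates the signals. Given finitely many nonnegative functions on $\Theta$ with sum at most $1$, stacking intervals produces disjoint events with these likelihoods. All functions on $\Theta$ are measurable and are compared almost everywhere. We also regard them as functions on $W$.

The measure $\lambda$ only specifies which events count as null or small. It need not represent anyone's beliefs. When $\Theta$ is finite, we assume that every point has positive measure. Then $Q(X)$ is small exactly when $X$ has a small chance under every parameter.

**Definition 3.2 (Conditional Plausibility Measure).** Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top$. Following [7, 16], a **conditional plausibility measure** is a function $Pl:\mathcal F\times\mathcal F'\to D$ such that:

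- **(CP1)** $Pl(A\mid A)=\top$;
- **(CP2)** $Pl(\emptyset\mid A)=\bot$;
- **(CP3)** $Pl(E\mid A)\leq Pl(E'\mid A)$ whenever $E\subseteq E'$;
- **(CP4)** $Pl(E\mid A)=Pl(E\cap A\mid A)$.

It obeys the **likelihood principle** if, in addition:

- **(L)** $Pl(E\mid A)=Pl(E'\mid A')$ whenever $\ell_A=c\,\ell_{A'}$ and $\ell_{E\cap A}=c\,\ell_{E'\cap A'}$ for some constant $c>0$.

**Example 3.3.** Conditioning on a prior satisfies (L). So does conditioning each member of a set of priors, whether one keeps the whole vector of posteriors or only its infimum or supremum.

For finite $\Theta$, take any rule that turns $\ell_A$, up to a constant factor, into a probability $q_A$ on the support of $\ell_A$. The rule may overreact or underreact to evidence. Then $Pl(E\mid A)=\sum_\theta q_A(\theta)\ell_{E\cap A}(\theta)/\ell_A(\theta)$, summed over that support, satisfies (L).

In fact, (L) does not restrict beliefs about a finite $\Theta$ itself. Any conditional plausibility measure $Pl_0$ on $\Theta$, defined for all nonempty conditions, extends to $W$ by $Pl(E\mid A)=Pl_0(\operatorname{supp}\ell_{E\cap A}\mid\operatorname{supp}\ell_A)$.

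From now on, each agent $i$ has a conditional plausibility measure $Pl_i$ satisfying (L) and a threshold $d_i\neq\bot$. We write $\mathbf d=(d_i)_{i\in\mathcal A}$. Agent $i$ **believes** $E$ given $A$ if $Pl_i(E\mid A)\geq d_i$, and **doubts** $E$ given $A$ otherwise.

**Definition 3.4 (Common $\mathbf d$-Belief).** Let $B^{\mathbf d}(E)$ be the set of states $w$ such that every agent $i$ believes $E$ given $\Pi_i(w)$. Self-evident events and $CB^{\mathbf d}(E)$ are defined from $B^{\mathbf d}$ as in Definition 2.2.

The set $CB^{\mathbf d}(E)$ is measurable. Indeed, let $Z_i$ be the union of the cells of $\Pi_i$ that meet it. By (CP3), $\bigcap_iZ_i$ is self-evident and contained in $B^{\mathbf d}(E)$, so it equals $CB^{\mathbf d}(E)$.

**Definition 3.5 (Critical Path Property).** The agents have the **critical path property with constant $C\geq1$** if, for every information structure and every simple event $E$,
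$$Q\big(\overline{CB^{\mathbf d}(E)}\big)\leq C\,Q(\overline E).$$
They have the **critical path property** if this holds for some $C$.

**Definition 3.6 (Bayesian Floor).** A **Bayesian floor** consists of a prior $P$ and bounded functions $p_i:\Theta\to[0,\infty)$ such that, whenever $i$ doubts $E$ given $A$,
$$P(E\cap A)\leq\int_Ap_i\,dP.\tag{1}$$
We write $\sigma=\sum_ip_i$.

In words, $i$ believes every event whose posterior probability under $P$ exceeds the posterior expectation of $p_i$. The prior $P$ is the same for all agents.

**Lemma 3.7.** Fix a Bayesian floor. For every information structure and every event $E$, there is an event $U\supseteq\overline{CB^{\mathbf d}(E)}$ such that
$$\int_U(1-\sigma)\,dP\leq P(\overline E).$$

*Proof.* Consider the profiles $(Y_i)$ that satisfy
$$P\Big(E\cap\bigcup_iY_i\Big)\leq\sum_i\int_{Y_i}p_i\,dP.$$
The empty profile qualifies. There are countably many cells, so the union of a chain of profiles is the union of an increasing sequence from that chain. The inequality passes to such unions. By Zorn's lemma there is a maximal profile. Put $U=\bigcup_iY_i$.

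Let $A\in\Pi_i$ be disjoint from $Y_i$. If $i$ doubted $E\setminus U$ given $A$, then (1) would allow us to add $A$ to $Y_i$. Hence $i$ believes $E\setminus U$ given $A$, and so believes both $E$ and $\overline U$. It follows that $\overline U$ is self-evident and contained in $B^{\mathbf d}(E)$. Finally, $P(U)-P(\overline E)\leq P(E\cap U)\leq\int_U\sigma\,dP$. ∎

## 4 Contagion with Decision Functions

Common belief unravels when one agent's doubt makes another agent doubt. We study this process for abstract decisions, in the spirit of [2, 4]. Each agent either *stays* or *withdraws*.

Let $Y=(Y_j)_{j\in\mathcal A}$ be any tuple of events, where $Y_j$ is read as "$j$ withdraws". Fix an agent $i$. For $S\subseteq\mathcal A\setminus\{i\}$, let $Y[S]$ be the event that the set of withdrawing agents other than $i$ is exactly $S$. The **view** of $i$ at $(A,Y)$ is the vector $(\ell_{A\cap Y[S]})_{S\subseteq\mathcal A\setminus\{i\}}$.

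**Definition 4.1 (Decision Function).** A **decision function** for $i$ assigns *stay* or *withdraw* to each pair $(A,Y)$ with $A\in\mathcal F'$, subject to two conditions:

- **(D1)** If $i$ withdraws at $(A,Y)$ and $Y_j\subseteq Y_j'$ for all $j$, then $i$ withdraws at $(A,Y')$.
- **(D2)** Views that differ by a positive constant factor lead to the same decision.

**Definition 4.2 (Seed and Spread).** Fix an information structure. A profile $Y$ is **closed** if, for each $i$, the event $Y_i$ contains every cell $A\in\Pi_i$ such that $i$ withdraws at $(A,Y)$.

By (D1), an intersection of closed profiles is closed. So every profile $(H_i)$ is contained in a least closed profile $(Y_i)$. We call $H=\bigcup_iH_i$ the **seed** and $U=\bigcup_iY_i$ the **spread**.

**Theorem 4.3 (Contagion Theorem).** Fix decision functions for the agents and a constant $C\geq1$. The following are equivalent.

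1. $Q(U)\leq C\,Q(H)$ for every information structure and every profile $(H_i)$.
2. The same inequality holds for every finite information structure and every profile $(H_i)$.
3. There are functions $v_S$ on $\Theta$, for $S\subseteq\mathcal A$, with $v_\emptyset=0$ and $1\leq v_S\leq C$ for $S\neq\emptyset$, such that whenever $i$ withdraws at $(A,Y)$,
$$\sum_{S\subseteq\mathcal A\setminus\{i\}}\int_{A\cap Y[S]}\big(v_{S\cup\{i\}}-v_S\big)\,dQ\leq0.\tag{2}$$

Condition 3 describes a team of Bayesians who all lose $v_S(\theta)$ when the set $S$ withdraws. It says that each agent withdraws only when her counterpart in the team is willing to do so.

For the proof, let $K_i$ be the convex cone of finite nonnegative combinations of views at which $i$ withdraws. A **flow** is a tuple $x=(x_i)$ with $x_i\in K_i$. We think of the coordinate $x_{i,S}$ as mass moving from the set $S$ to the set $S\cup\{i\}$. The net outflow from a nonempty set $S$ is
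$$\partial_Sx=\sum_{i\notin S}x_{i,S}-\sum_{i\in S}x_{i,S\setminus\{i\}}.$$
Taking positive and negative parts, define two functions on $\Theta$:
$$e(x)=\sum_{S\neq\emptyset}(\partial_Sx)^+,\qquad u(x)=\sum_{S\neq\emptyset}(\partial_Sx)^-=e(x)+\sum_ix_{i,\emptyset}.$$
The last equality holds because the net outflows sum to $-\sum_ix_{i,\emptyset}$.

**Lemma 4.4 (Realizing a Flow).** Let $x$ be a flow with $u(x)\leq1$, and let $\eta>0$. There are a finite information structure and a profile $(H_i)$ with
$$\ell_H\leq e(x)+\eta\qquad\text{and}\qquad\ell_U\geq u(x).$$
If $u(x)=1$, we can arrange that $U=W$.

*Proof.* **Routes.** Write $x_i=\sum_ax_i^a$, where each $x_i^a$ is a positive multiple of a view at which $i$ withdraws. Form a directed multigraph on the subsets of $\mathcal A$. It has an edge labelled $(i,a)$ from $S$ to $S\cup\{i\}$, for each $i\notin S$ and each $a$. This edge carries $x^a_{i,S}$.

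For each $\theta$, place mass $\sum_ix_{i,\emptyset}$ at $\emptyset$ and mass $(\partial_Sx)^+$ at each nonempty $S$. Process the sets in order of size. The initial mass at $S$ plus its inflow is at least its outflow. Send along each outgoing edge the amount it carries, drawing proportionally from the mass present, and let the remainder stop.

This assigns a measurable weight $g_\gamma(\theta)\geq0$ to each of finitely many directed paths $\gamma$, which we call *routes*. The weights have three properties:

- they sum to $u(x)$;
- the routes with a nonempty starting set have total weight $e(x)$;
- the routes through an edge have total weight equal to the amount it carries.

Every route has at most $n$ edges. No mass stops at $\emptyset$, so we discard the route that starts and ends there.

**Signals.** Fix an integer $M>n$ with $2n/M\leq\eta$. Choose disjoint events $X_{\gamma,k}$ with likelihood $g_\gamma/M$, for $k=1,\dots,M$. Take the null ones to be empty. If the rest of $W$ is null, add it to one of the nonempty $X_{\gamma,k}$.

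On $X_{\gamma,k}$, the agents in the starting set of $\gamma$ receive the signal *alarm*. If the $r$-th edge of $\gamma$ is labelled $(i,a)$, then agent $i$ receives the signal $(a,k+r)$ when $n+1\leq k+r\leq M+1$, and *alarm* otherwise. In all other cases, including outside these events, an agent receives a blank signal.

Let $\Pi_i$ be the partition generated by the signal of $i$, and let $H_i$ be the event that $i$ receives *alarm*. On a route starting at $\emptyset$, an alarm occurs for fewer than $2n$ values of $k$. Hence $\ell_H\leq e(x)+\eta$.

**Contagion.** Let $Y$ be the least closed profile containing $(H_i)$. We show by induction on $\tau$ that the cell $A$ on which $i$ receives $(a,\tau)$ is contained in $Y_i$.

Since $n+1\leq\tau\leq M+1$, we have $1\leq\tau-r\leq M$ for all $r=1,\dots,n$. So each route with an edge labelled $(i,a)$ contributes exactly one event $X_{\gamma,k}$ to $A$. The contributions in which that edge starts at $S$ have total likelihood $x^a_{i,S}/M$.

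Let $Y_j'$ be the union of the contributions in which $j\in S$. The view of $i$ at $(A,Y')$ is then $x_i^a/M$, so $i$ withdraws there by (D2). On $Y_j'$, agent $j$ receives either *alarm* or a signal with second coordinate less than $\tau$. Thus $Y_j'\subseteq Y_j$. By (D1) and closedness, $A\subseteq Y_i$.

On every $X_{\gamma,k}$, some agent has a nonblank signal. So $U$ contains all these events, which gives the remaining claims. ∎

*Proof of Theorem 4.3.* Condition 1 trivially implies condition 2.

Assume condition 2. Rescale any flow $x$ so that $u(x)\leq1$, apply Lemma 4.4, and let $\eta\to0$. This gives
$$\int u(x)\,d\lambda\leq C\int e(x)\,d\lambda\qquad\text{for every flow }x.\tag{3}$$

We derive condition 3 from (3). Let $\mathcal V$ be the set of families $(v_S)_{S\neq\emptyset}$ in $L^\infty(\lambda)$ with $1\leq v_S\leq C$. It is convex and weak-star compact. With $v_\emptyset=0$, put
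$$G(x,v)=\sum_{S\neq\emptyset}\int v_S\,\partial_Sx\,d\lambda=\sum_i\sum_{S\not\ni i}\int\big(v_S-v_{S\cup\{i\}}\big)x_{i,S}\,d\lambda.$$
For fixed $x$, the maximum over $\mathcal V$ is $\int(Ce(x)-u(x))\,d\lambda$, which is nonnegative by (3).

We use the minimax theorem in the following form [5]. If $x$ ranges over a convex set, $v$ ranges over a compact convex set, and $G$ is affine in each variable and continuous in $v$, then $\inf_x\max_vG=\max_v\inf_xG$. It yields one $v\in\mathcal V$ with $G(x,v)\geq0$ for all flows $x$. Taking $x_i$ to be a single view at which $i$ withdraws, and $x_j=0$ for $j\neq i$, gives (2).

Finally, assume condition 3. For a profile $Y$, let $V(Y)$ be the $Q$-integral of the function that equals $v_S$ where exactly the agents in $S$ withdraw. By dominated convergence, $V$ is continuous along increasing sequences of profiles. As in Lemma 3.7, there is a maximal profile $Y'$ that contains $(H_i)$ and satisfies $V(Y')\leq V((H_i))$.

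Adding a new cell $A$ to $Y_i'$ changes $V$ by the left side of (2), evaluated at $(A,Y')$. Hence $Y'$ is closed, and
$$Q(U)\leq Q\Big(\bigcup_iY_i'\Big)\leq V(Y')\leq V((H_i))\leq C\,Q(H).\qquad∎$$

**Corollary 4.5.** Suppose that $\Theta$ is finite and that the conditions of Theorem 4.3 fail for every $C$. Then there is a parameter $\theta$ such that finite information structures achieve $\ell_U(\theta)=1$ with $Q(H)$ arbitrarily small.

*Proof.* For each $C$, some flow violates (3). Rescale it so that $\max_\theta u(x)(\theta)=1$. Then $\int e(x)\,d\lambda<1/C$. Lemma 4.4 gives $Q(H)\leq2/C$ and $\ell_U(\theta)=1$ at a maximizing parameter. Some parameter recurs for arbitrarily large $C$. ∎

## 5 Critical Path Theorems in Epistemic Plausibility Models

We return to plausibility measures. Let agent $i$ withdraw at $(A,Y)$ exactly when she doubts $Y[\emptyset]$ given $A$, that is, when she doubts that all the others stay. Then (D1) follows from (CP3), and (D2) follows from (L).

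**Lemma 5.1.** Let $E=\bigcap_iE_i$ for a profile $(E_i)$, and put $H_i=\overline{E_i}$. Then $H=\overline E$ and $U=\overline{CB^{\mathbf d}(E)}$.

*Proof.* The first equality is immediate. Since $d_i\neq\bot$, an agent doubts any event disjoint from her cell. So $B^{\mathbf d}(E)\subseteq E$, and by (CP3), $CB^{\mathbf d}(E)$ is the largest self-evident subset of $E$.

Let $Y$ be the least closed profile containing $(H_i)$. If $A\in\Pi_i$ meets $\overline U$, then $i$ stays at $(A,Y)$ and $A\cap Y[\emptyset]=A\cap\overline U$. Thus $\overline U$ is a self-evident subset of $E$.

Conversely, let $Z\subseteq E$ be self-evident. By (CP3), the cells disjoint from $Z$ form a closed profile, and it contains $(H_i)$. Hence $Z\subseteq\overline U$. ∎

The main theorem now follows by reading a prior off the team's loss function.

**Theorem 5.2 (Critical Path Theorem and Its Converse).** Let each $Pl_i$ satisfy (CP1)–(CP4) and (L), let each $d_i\neq\bot$, and let $C\geq1$. The following are equivalent.

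1. The agents have the critical path property with constant $C$.
2. There is a Bayesian floor such that
$$\sigma<1,\qquad\frac{1-\min_ip_i}{1-\sigma}\leq C,$$
and the density of $P$ is proportional to $1/(1-\sigma)$.

When these conditions hold, $Q(\overline{CB^{\mathbf d}(E)})\leq2C\,Q(\overline E)$ for every event $E$, simple or not.

*Proof.* Assume condition 1. By Lemma 5.1 and Theorem 4.3, there are functions $v_S$ satisfying (2). Define
$$\nu_i=\min_{\emptyset\neq S\subseteq\mathcal A\setminus\{i\}}\big(v_S-v_{S\cup\{i\}}\big),$$
and let $S_i(\theta)$ be the first minimizer in a fixed ordering of the sets.

Suppose that $i$ doubts $E$ given $A$. Choose $Y$ so that nobody withdraws on $E$, and exactly the agents in $S_i(\theta)$ withdraw at each $(\theta,z)\notin E$. Then $Y[\emptyset]=E$, so $i$ withdraws at $(A,Y)$. Inequality (2) becomes
$$\int_{E\cap A}v_{\{i\}}\,dQ\leq\int_{A\setminus E}\nu_i\,dQ.\tag{4}$$
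The empty event is doubted given every $A$, so (4) implies $\nu_i\geq0$.

Put $\pi=1+\sum_j\nu_j$. Adding the other agents to $\{i\}$ one at a time gives
$$C\geq v_{\{i\}}\geq v_{\mathcal A}+\sum_{j\neq i}\nu_j\geq\pi-\nu_i.\tag{5}$$
Let $p_i=\nu_i/\pi$, and let $P$ have density proportional to $\pi$. By (4) and (5), doubt implies $\int_{E\cap A}\pi\,dQ\leq\int_A\nu_i\,dQ$, which is (1). Moreover, $1-\sigma=1/\pi$, and $(1-p_i)/(1-\sigma)=\pi-\nu_i\leq C$. This proves condition 2.

Conversely, assume condition 2. Put $\pi=1/(1-\sigma)$ and $v_S=\pi\,(1-\sum_{i\in S}p_i)$ for $S\neq\emptyset$. Then $1\leq v_S\leq C$. The left side of (2) equals
$$\int_{A\cap Y[\emptyset]}\pi\,dQ-\int_A\pi p_i\,dQ,$$
which is at most $0$ by (1) whenever $i$ withdraws. Theorem 4.3 and Lemma 5.1 give condition 1.

For the last claim, $\min_ip_i<1/2$ implies $1\leq\pi\leq2C$. For the event $U$ of Lemma 3.7, we get $Q(U)\leq\int_{\overline E}\pi\,dQ\leq2C\,Q(\overline E)$. ∎

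If all agents condition on $Q$, their own thresholds form a floor, and we recover Theorem 2.3. The theorem shows that the formula of Kajii and Morris, applied to the best floor, gives the best constant for every model satisfying (L).

**Corollary 5.3 (Shared Plausibility Measure).** Let all agents have the same $Pl$, satisfying (L), and the same threshold $d\neq\bot$. They have the critical path property if and only if there are a number $p\in[0,1/n)$ and a prior $P$, with density bounded above and away from $0$, such that
$$P(E\mid A)>p\quad\text{implies}\quad Pl(E\mid A)\geq d.$$

*Proof.* Take the floor from Theorem 5.2. All agents doubt the same events, so we may average (1) over $i$. Since $1-\sigma\geq1/(2C)$, the number $p=(1-1/(2C))/n$ works. The converse follows from Lemma 3.7 with $\sigma=np$. ∎

The agreement theorems in [16] need only that a common belief event is nonempty. For finite $\Theta$, we can characterize this weaker guarantee too. It corresponds to $\sigma<1$ holding on average.

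**Theorem 5.4 (Finite Parameter Spaces).** Under the assumptions of Theorem 5.2, let $\Theta$ be finite.

1. The following are equivalent:
   - (a) $Q(CB^{\mathbf d}(E))\to1$ as $Q(E)\to1$, uniformly over information structures and events;
   - (b) the agents have the critical path property;
   - (c) some Bayesian floor has $\sigma(\theta)<1$ for every $\theta$.
2. The following are equivalent:
   - (a) for some $\varepsilon>0$, $Q(E)\geq1-\varepsilon$ implies $CB^{\mathbf d}(E)\neq\emptyset$ in every information structure;
   - (b) some Bayesian floor has $\int\sigma\,dP<1$.

*Proof.* Every prior is now within constant factors of $Q$. In part 1, (c) implies (a) by Lemma 3.7, (a) implies (b) by Corollary 4.5 and Lemma 5.1, and (b) implies (c) by Theorem 5.2.

In part 2, if $CB^{\mathbf d}(E)=\emptyset$, then Lemma 3.7 gives $P(\overline E)\geq1-\int\sigma\,dP$. So (b) implies (a).

Now assume (a). Let $N_i\subseteq\mathbb R^\Theta\times\mathbb R^\Theta$ be the convex cone generated by the pairs $(\ell_{E\cap A},\ell_A)$ such that $i$ doubts $E$ given $A$. It contains $(0,y)$ for all $y\geq0$. We use two further facts:

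- If $(s,y)\in N_i$ and $0\leq s'\leq s$, then $(s',y)\in N_i$. To see this, shrink $E\cap A$ in each summand by the factor $s'/s$ and use (CP3).
- If $x_i\geq0$ and $(x_{i,\emptyset},\sum_Sx_{i,S})\in N_i$, then $x_i\in K_i$. To see this, divide $A\setminus E$ in each summand among the nonempty sets $S$, in proportion to $x_{i,S}$.

Let $\mathbf 1$ be the constant function, and consider the bounded convex set
$$\mathcal S=\Big\{\sum_is_i\ \Big|\ (s_i,\mathbf 1)\in N_i\text{ for all }i\Big\}.$$
Suppose that $0<\delta<1$ and that some member of $\mathcal S$ is everywhere at least $1-\delta$. After shrinking, we may assume $\sum_is_i=1-\delta$. Define $x$ by superposing the following paths:

- for each $j$, mass $s_j$ travels from $\emptyset$ through $\{j\}$ to $\mathcal A$;
- mass $\delta$ travels from $\{1\}$ to $\mathcal A$;
- mass $\delta$ travels from $\{2\}$ to $\{1,2\}$.

Then $x_{i,\emptyset}=s_i$ and $\sum_Sx_{i,S}=\mathbf 1$, so $x$ is a flow. It has $e(x)=2\delta$ and $u(x)=1+\delta$. Applying Lemmas 4.4 and 5.1 to $x/(1+\delta)$ gives an event $E$ with $Q(\overline E)\leq3\delta$ and $CB^{\mathbf d}(E)=\emptyset$.

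By (a), this is impossible for some $\delta>0$. Separate $\mathcal S$ from the set of vectors that are everywhere at least $1-\delta$. This gives a probability vector $\rho$ with $\sup_{s\in\mathcal S}\rho\cdot s<1$. Since $\mathcal S$ is bounded, we may perturb $\rho$ to have full support.

For $y\geq0$, put $h_i(y)=\sup\{\rho\cdot s\mid(s,y)\in N_i\}$. Then $\sum_ih_i(\mathbf 1)<1$. Each $h_i$ is finite, nonnegative, concave and positively homogeneous. A supergradient $\nu_i$ at the interior point $\mathbf 1$ therefore satisfies $h_i(y)\leq\nu_i\cdot y$ for all $y\geq0$, with equality at $\mathbf 1$. In particular, $\nu_i\geq0$.

The prior with marginal $\rho$ and the functions $p_i=\nu_i/\rho$ form a Bayesian floor. It has $\int\sigma\,dP=\sum_ih_i(\mathbf 1)<1$. ∎

## 6 Sharp Thresholds

A **lower probability** is the pointwise infimum of a nonempty set of finitely additive probabilities. The next theorem assumes no updating rule: (L) is the only assumed link between different posteriors.

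**Theorem 6.1 (The Critical Path Property and Bayes' Rule).** Let the agents share a measure $Pl$ with values in $[0,1]$ that satisfies (L), and let every $Pl(\cdot\mid A)$ be a lower probability. If they have the critical path property at a common threshold $d>0$, then $nd\leq1$ and there is a prior $P$ with
$$|Pl(E\mid A)-P(E\mid A)|\leq1-nd\qquad\text{for all }E\in\mathcal F,\ A\in\mathcal F'.$$
For finite $\Theta$, they have the property at every $d\in(0,1/n)$ if and only if $Pl$ is conditioning on a single prior.

*Proof.* Take $P$ from Corollary 5.3. Fix $A$ and a finitely additive probability $R\geq Pl(\cdot\mid A)$. Then $R(X)\geq d$ whenever $P(X\mid A)\geq1/n$.

For any event $X$, $\alpha\in[0,1]$ and $\eta>0$, there is $X'\subseteq X$ with
$$P(X'\mid A)\geq\alpha P(X\mid A),\qquad R(X')\leq\alpha R(X)+\eta.$$
Indeed, choose a fraction $a/b\leq1$ in $[\alpha,\alpha+\eta]$. Since $P(\cdot\mid A)$ is atomless, we can cut $X$ into $b$ parts of equal $P(\cdot\mid A)$-measure. Keep the $a$ parts of least $R$-measure.

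Let $q=P(E\mid A)$ and $r=R(E)$. If $q\geq1/n$, apply this with $X=E$ and $\alpha=1/(nq)$, and let $\eta\to0$. We get $r\geq ndq$. The case $E=A$ shows $nd\leq1$, and hence $q-r\leq1-nd$.

If $q<1/n$, apply it with $X=\overline E$ and $\alpha=(1/n-q)/(1-q)\leq1/n$. Considering $E\cup X'$ gives
$$d\leq r+\alpha(1-r),\qquad\text{while}\qquad1/n=q+\alpha(1-q).$$
So $(1-\alpha)(q-r)\leq1/n-d$. Since $1-\alpha\geq1/n$, again $q-r\leq1-nd$.

Applying this bound to $\overline E$ gives $|q-r|\leq1-nd$. Taking the infimum over $R$ proves the first claim.

Now let $\Theta$ be finite, and suppose that the property holds at every $d<1/n$, with priors $P_d$. Put $d_0=7/(8n)$. Given $\theta\neq\theta'$, choose $A$ so that $P_{d_0}(\cdot\mid A)$ gives each of them probability $1/2$. For $d\geq d_0$, both probabilities under $P_d(\cdot\mid A)$ lie in $[1/4,3/4]$. Thus all ratios $P_d(\theta)/P_d(\theta')$ stay bounded. As $d\to1/n$, a subsequence converges to a prior $P$ with full support, and $Pl(E\mid A)=P(E\mid A)$. The converse follows from Corollary 5.3. ∎

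The bound $1-nd$ cannot be improved. Let $Pl(E\mid A)$ be $1$ if $Q(E\mid A)=1$, and $(1-\delta)Q(E\mid A)$ otherwise. This is the infimum of the measures $(1-\delta)Q(\cdot\mid A)+\delta Q(\cdot\mid B)$ over non-null $B\subseteq A$. It has the critical path property whenever $1-nd>\delta$. Its uniform distance from conditioning on any prior is at least $\delta$.

For the rest of this section, $\Theta$ is finite and priors are identified with their marginals on $\Theta$.

**Lemma 6.2.** Let $P$ and $R$ be priors, let $p:\Theta\to[0,\infty)$, and let $0<d<1$. Put $\mu=(1-p)P$, $\nu=pP$ and $o=d/(1-d)$. Then $R(E\mid A)<d$ implies $P(E\cap A)\leq\int_Ap\,dP$, for all $E$ and $A$, if and only if
$$o\,\frac{\mu(\theta)}{R(\theta)}\leq\frac{\nu(\theta')}{R(\theta')}\qquad\text{for all }\theta,\theta'.$$

*Proof.* Write $s=\ell_{E\cap A}$ and $t=\ell_{A\setminus E}$. The implication says that $R\cdot s<o\,R\cdot t$ entails $\mu\cdot s\leq\nu\cdot t$, for all $s,t\geq0$. For necessity, concentrate $s$ at $\theta$ and $t$ at $\theta'$. For sufficiency, put $a=\min_\theta\nu(\theta)/R(\theta)$. Then $\mu\cdot s\leq(a/o)R\cdot s\leq aR\cdot t\leq\nu\cdot t$. ∎

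Let $\mathcal P$ be a nonempty set of priors. Put $Pl(E\mid A)=(R(E\mid A))_{R\in\mathcal P}$, ordered coordinatewise. A number $d$ serves as the constant threshold, so belief means that every posterior is at least $d$. Define
$$r(\theta,\theta')=\sup_{R\in\mathcal P}\frac{R(\theta')}{R(\theta)},\qquad\kappa=\max\big(r(\theta_1,\theta_2)\,r(\theta_2,\theta_3)\cdots r(\theta_k,\theta_1)\big)^{1/k}.$$
The maximum is over all cycles of $k\geq1$ distinct parameters, and $1\leq\kappa\leq\infty$.

**Theorem 6.3 (Sets of Priors).** Let $\Theta$ be finite and $0<d<1$. Agents who share $\mathcal P$ have the critical path property at $d$ if and only if
$$d<\frac1{1+(n-1)\kappa}.$$

*Proof.* By Corollary 5.3 and Lemma 6.2, the property holds exactly when, for some $p<1/n$ and some positive vector $P$,
$$r(\theta,\theta')P(\theta)\leq c\,P(\theta')\quad\text{for all }\theta,\theta',\qquad\text{where }c=\frac{p}{o(1-p)}.$$
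Such a vector exists if and only if $\kappa\leq c$. This is a standard fact of max-algebra [3], with a short proof. Necessity follows by multiplying around a cycle. For sufficiency, let $P(\theta')$ be the largest product of the weights $r/c$ along a path ending at $\theta'$, counting the empty path as $1$. This is finite because no cycle has product above $1$.

So the property holds if and only if $o\kappa<1/(n-1)$, which is the stated inequality. ∎

**Example 6.4.** Take two agents who share the priors $(0.2,0.2,0.6)$ and $(0.4,0.4,0.2)$ from Appendix B of [16]. Then $r(1,3)=r(2,3)=3$ and $r(3,1)=r(3,2)=2$. All other values are $1$, so $\kappa=\sqrt6$. There are three regimes:

- For $d<1/(1+\sqrt6)\approx0.29$, nearly certain events are common $d$-belief with near certainty.
- For $1/(1+\sqrt6)\leq d<1/3$, this fails, but they are still common $d$-belief somewhere.
- For $d\geq1/3$, events arbitrarily close to certain can be common $d$-belief nowhere.

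To verify the value $1/3$, use Theorem 5.4. Averaging lets us take $p_1=p_2$. By Lemma 6.2, we need vectors with $o\,r(\theta,\theta')\mu(\theta)\leq\nu(\theta')$ and $\sum\nu<\sum\mu$. For $o<1/2$, take $\mu=(2,2,1)$ and $\nu=o\,(2,2,6)$, and normalize. Conversely, the inequalities imply
$$4o\mu(1)\leq\nu(1)+\nu(3),\qquad4o\mu(2)\leq\nu(2)+\nu(3),\qquad4o\mu(3)\leq\nu(1)+\nu(2).$$
Hence $2o\sum\mu\leq\sum\nu$, which forces $o<1/2$. For either prior alone, both thresholds are $1/2$.

We also obtain an exact condition for Bayesians with different priors over the parameter.

**Proposition 6.5 (Different Priors).** Let $\Theta$ be finite, and let agent $i$ condition on a prior $R_i$ with threshold $d_i\in(0,1)$. The agents have the critical path property if and only if there are numbers $a_i>0$ with
$$\sum_jd_ja_jR_j(\theta)<\min_ia_iR_i(\theta)\qquad\text{for every }\theta.$$

*Proof.* By Theorem 5.4, the property is equivalent to having a floor with $\sigma<1$. Given such a floor, Lemma 6.2 provides $a_i>0$ with $(1-p_i)P\leq a_i(1-d_i)R_i$ and $p_iP\geq a_id_iR_i$. Therefore
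$$\sum_{j\neq i}d_ja_jR_j\leq\sum_{j\neq i}p_jP<(1-p_i)P\leq a_i(1-d_i)R_i.$$
Conversely, rescale the $a_i$ so that $P=\min_ia_iR_i$ is a prior, and put $p_i=a_id_iR_i/P$. By Lemma 6.2 this is a floor, and it has $\sigma<1$. ∎

## 7 Conclusion and Applications

Pacuit and Yang showed that agreement under common belief extends well beyond probability. The guarantee that common belief exists is more closely tied to it. Under the likelihood principle, the critical path property always comes from a Bayesian floor with a common prior. For lower probabilities on a finite parameter space, only Bayesian conditioning reaches the threshold $1/n$.

Theorem 4.3 also applies to games with two actions whenever the players' choices satisfy (D1) and (D2). Regard the cells in $(H_i)$ as types committed to withdrawing. The least closed profile is then the equilibrium with the fewest withdrawals: an uncommitted cell that preferred to stay could be removed without destroying closedness. So the theorem says exactly when the outcome in which everyone stays is robust at a linear rate.

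For example, suppose that investing costs $d$ and returns $1$ if everyone invests, while not investing yields $0$. Let the players maximize their minimum posterior expected payoff over a shared set of priors on a finite $\Theta$, investing when indifferent. Then universal investment is robust to unlikely committed types exactly when $d<1/(1+(n-1)\kappa)$.

Our converse does not cover updating rules that violate (L), such as rules that respond to how surprising a signal is. Appendix B shows that it can fail without (L).

## A Independence of Agreement and the Critical Path Property

In Example 6.4, common $d$-belief implies common $d$-belief under each prior separately. So the Monderer–Samet–Neeman bound holds in each coordinate. Yet the critical path property fails at $d=0.3<1/2$. The next example goes the other way.

**Example A.1.** Let $\Theta=\{1,2\}$, and let $Pl(E\mid A)$ be the larger of the posteriors under the priors $(2/3,1/3)$ and $(1/3,2/3)$. Either prior gives a floor with $p_i=d$. So the critical path property holds for every $d\in(0,1/n)$.

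Now let $E=(\{1\}\times[0,\frac12))\cup(\{2\}\times[\frac12,1))$. An agent who learns whether $z<1/2$ always assigns $E$ the value $2/3$. An agent who learns nothing assigns it $1/2$. These different values are common knowledge. The mechanism is dilation, as in [21]. The example also shows that Theorem 6.1 fails for upper probabilities.

## B The Roles of (L) and of Variable Thresholds

**Example B.1.** Let $\Theta$ be a single point, $n=2$ and $d=2/5$. Put $Pl(E\mid A)=Q(E\mid A)^2$ if $Q(A)=1$, and $Pl(E\mid A)=Q(E\mid A)$ otherwise. This satisfies (CP1)–(CP4) but not (L). Every floor has $p_i\geq\sqrt{2/5}>1/2$, so none has $\sigma<1$.

Nevertheless, the critical path property holds with $C=3$. If neither partition is trivial, the agents are Bayesian and Theorem 5.2 applies. Otherwise, a simple event is a union of cells for one agent, and the other agent has no information. It is self-evident if $Q(E)\geq\sqrt{2/5}$, and if not, then $3Q(\overline E)>1$.

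**Example B.2.** Let $\Theta=\{1,2\}$, $n=2$, $p_1=(2/3,0)$ and $p_2=(0,2/3)$. Put $Pl_i(E\mid A)=\top$ if $Q(E\cap A)>\int_Ap_i\,dQ$, and $\bot$ otherwise. With $d_i=\top$, the agents have a floor with $\sigma=2/3$, so they have the critical path property.

Conditioning on a single parameter shows that a floor with constant thresholds must have both thresholds at least $2/3$. So when plausibility measures differ across agents, the functions $p_i$ in Theorem 5.2 cannot always be taken constant.
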